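# Minimax Bias Estimation of Average Treatment Effects from Panel Data: Exactly When the Median Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** To protect an estimate of the average treatment effect (ATE) against post-treatment outliers, Roychowdhury, Ganguly and Ghosh take the median of the estimated period-wise effects. For constant effects, Huber's theorem shows that no estimator has smaller maximum bias. We ask whether this remains true when the effects vary, so that the median no longer targets the ATE. Let the effects have standard deviation at most $\tau$, the normal errors have standard deviation $\sigma$, and a fraction $\epsilon$ of the periods be contaminated. We compute the maximum bias of the median and prove that it is exactly minimax if and only if $\tau/\sigma\le R(\epsilon)$, for an explicit curve $R$. Beyond this curve, a better fit of the controls increases its maximum bias, and no M-estimator with a bounded monotone score is minimax. The unique minimax score is then a square wave, whose number of jumps is of order $\tau/(\sigma\sqrt\epsilon)$ as $\epsilon\to0$. In that limit the minimax bias exceeds its noiseless value by only $\exp\{-(3-2\sqrt2+o(1))\tau^2/(\sigma^2\epsilon)\}$. Finally, a smoothed median is minimax up to an explicit factor, about $1.01$ at the usual contamination levels, for all $\tau$ and $\sigma$.

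## 1 Introduction

In the panel data approach of Hsiao, Ching and Wan [7], the outcome of a treated unit is regressed on the control units over the pre-treatment period. Each post-treatment residual estimates the effect in that period, and their mean estimates the average treatment effect (ATE). Roychowdhury, Ganguly and Ghosh [13] made the regression step robust by using the minimum density power divergence estimator (MDPDE). Since the mean is still exposed to post-treatment outliers, they also proposed the median of the residuals, called the Median-MDPDE, and supported it by simulation.

Their model allows the effect to vary from period to period. A residual is then the sum of a random effect and a regression error, and its median is in general not the ATE. A rare large effect, which should be counted, also looks like an outlier, which should not. It is therefore natural to ask whether the median is the right summary, and what should replace it when it is not.

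Exact answers are known at two extremes. Huber [8] proved that the median minimizes the maximum asymptotic bias over the contamination neighbourhood of a symmetric unimodal law, which covers constant effects. Martin and Zamar [11] and Fraiman, Yohai and Zamar [5] brought the variance into this problem, again at a normal central model. At the other extreme there is no regression error. The minimax bias is then $\tau\sqrt{\epsilon/(1-2\epsilon)}$, as follows from the sharp lower bound on total variation for given means and variances (see Nishiyama [12]).

Between these extremes, the results we know of give orders of magnitude. De Juan and Mazuelas [3] discuss the optimal order of the bias for several classes of distributions. Tian, Li and Avella Medina [14] obtain lower bounds for multi-task learning in which heterogeneity is multiplied by $\sqrt\epsilon$. Kotekal and Gao [10] and Wang, Chai and Gao [15] study normal location mixtures, but their target is the location of the majority component and not the mean of the mixing law.

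In this paper we determine exactly when the median is minimax among all estimators. Huber's theorem turns out to survive, with no loss at all, on a large region of heterogeneous models, although the median is not Fisher consistent there. With 10% contamination, the effects may have a standard deviation of up to about $0.79\sigma$. The boundary of this region is also the noise level at which the maximum bias of the median is smallest, and this leads to a simple, nearly minimax estimator outside the region. We also describe the exact solution outside the region, which is of a different kind from Huber's.

The tools are classical. We use the two-point reduction of Huber [8] and Donoho and Liu [4], and polynomial minorants for moment problems as in Karlin and Studden [9]. Analyticity gives discreteness of a least favourable mixing law, a phenomenon found for Fisher information by Bickel and Collins [1].

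Section 2 gives the model and reduces the question to two moment problems. Section 3 treats the Median-MDPDE, and Section 4 treats the region where it is not optimal. Section 5 contains numerical illustrations and Section 6 some concluding remarks. The longer proofs are in Appendices A–C.

## 2 Estimation of ATE under Post-Treatment Contamination

### 2.1 Model Set-up

We follow the notation of [13]. There are $T_1$ pre-treatment and $T_2$ post-treatment periods. The vector $\boldsymbol x_t$, of fixed dimension, holds an intercept and the control outcomes. The treated outcome is $y_{1t}=\boldsymbol\beta'\boldsymbol x_t+\eta_{1t}$ before the treatment and $y_{1t}=\boldsymbol\beta'\boldsymbol x_t+\Delta_{1t}+\eta_{1t}$ after it. We assume the following, with $\tau,\sigma>0$ and, unless stated otherwise, $0<\epsilon<1/2$.

- **(B1)** The pre-treatment MDPDE $(\widehat{\boldsymbol\beta}_\alpha,\widehat\sigma_\alpha)$ is $\sqrt{T_1}$-consistent for $(\boldsymbol\beta,\sigma)$.
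- **(B2)** After the treatment, $\eta_{1t}\sim\mathcal N(0,\sigma^2)$ is independent of $\Delta_{1t}$. The law $G$ of $\Delta_{1t}$ has mean $\Delta_1$, the ATE, and variance at most $\tau^2$.
- **(B3)** Each post-treatment record $(\boldsymbol x_t,y_{1t})$ is replaced by an arbitrary one with probability $\epsilon$, the replacement indicator being independent of $(\Delta_{1t},\eta_{1t})$. The indicators and the resulting records form a stationary ergodic sequence.

Sufficient conditions for (B1) are given in Theorem 3.1 of [13]. The normality and independence in (B2) are stronger than the general assumptions of that paper, but they hold in its simulation design.

Let $\mathcal G$ be the set of laws with variance at most $\tau^2$, and let $m(G)$ be the mean of $G$. Write $F_G=G*\mathcal N(0,\sigma^2)$, with density $f_G$. The recorded residual $y_{1t}-\boldsymbol\beta'\boldsymbol x_t$ has a law $P\in\mathcal P(\Delta_1)$, where
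$$\mathcal P(\theta)=\{(1-\epsilon)F_G+\epsilon H:\ G\in\mathcal G,\ m(G)=\theta,\ H\text{ an arbitrary law}\}.$$

Let $\widehat P$ be the empirical law of the estimated effects $y_{1t}-\widehat{\boldsymbol\beta}_\alpha'\boldsymbol x_t$, $t>T_1$. By (B1), the ergodic theorem and the tightness of the empirical laws of $\boldsymbol x_t$, it converges weakly in probability to $P$ as $T_1,T_2\to\infty$. The Median-MDPDE is the median of $\widehat P$, so it converges to the median of $P$, which is unique.

The *maximum bias* of a functional $S$ is $\sup_\theta\sup_{P\in\mathcal P(\theta)}|S(P)-\theta|$. We write $B_{\rm med}$ for the maximum bias of the median, and $B$ for the infimum over all functionals. The competing functionals may depend on $\epsilon$, $\tau$ and $\sigma$.

### 2.2 Reduction to Moment Problems

Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The reflection of $G$ about zero is $G^-$, and
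$$\kappa=\frac{\epsilon}{1-\epsilon},\qquad d_G(x)=f_G(x)-f_G(-x),\qquad V(G)=\frac12\int|d_G|.$$
Thus $V(G)$ is the total variation distance between $F_G$ and $F_{G^-}$. For a bounded score $\psi$, put
$$\Gamma_P(t)=\int\psi(x-t)\,dP(x),\qquad \lambda_\psi(u)=E\psi(u+\sigma Z).$$
For nondecreasing $\psi$, the M-functional is the point at which $\Gamma_P$ changes sign.

**Lemma 2.1.**

*(i) $B=\max\{m(G):G\in\mathcal G,\ V(G)\le\kappa\}$.*

*(ii) If $\psi$ is odd and nondecreasing with $\sup\psi=1$, its M-functional has maximum bias $\sup\{m(G):G\in\mathcal G,\ \int\lambda_\psi\,dG\le\kappa\}$. This also holds for $\epsilon=0$.*

**Proof.** (i) By Chebyshev's inequality, $V(G)\le\kappa<1$ bounds $|m(G)|$ on $\mathcal G$. The feasible laws therefore have bounded second moments. Along a weakly convergent sequence of such laws, $m$ and $V$ converge and the variance bound is preserved. Hence the maximum is attained.

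The $\epsilon$-neighbourhoods of two densities $f,f'$ meet if and only if $(1-\epsilon)\int\max(f,f')\le1$, that is, if their total variation distance is at most $\kappa$. So a feasible $G$ gives a law in both $\mathcal P(m(G))$ and $\mathcal P(-m(G))$, and $B\ge m(G)$.

Conversely, suppose that the neighbourhoods of $F_{G_1}$ and $F_{G_2}$ meet, where $G_1,G_2\in\mathcal G$. Translate so that $m(G_1)=\theta=-m(G_2)$. Then $G=(G_1+G_2^-)/2$ lies in $\mathcal G$, has mean $\theta$, and satisfies $V(G)\le\kappa$ by the triangle inequality. Hence $\{\theta:P\in\mathcal P(\theta)\}$ has diameter at most twice the stated maximum. The midpoint of its convex hull attains the bound.

(ii) The function $\lambda_\psi$ increases strictly from $-1$ to $1$. Let $t_G$ solve $\int\lambda_\psi(u-t)\,dG(u)=\kappa$. For $t<t_G$ we have $\Gamma_P(t)>(1-\epsilon)\kappa-\epsilon=0$, whatever $H$ is. For $t>t_G$ we have $\Gamma_P(t)<0$ when $H$ is a point mass far enough to the left. So the largest downward bias at $G$ is $m(G)-t_G$. Translation and reflection give the claim. $\square$

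**Remark 2.1.** The bound $B$ applies to every estimator based on the whole panel. Draw the post-treatment residuals independently of each other, and of all other data, from a law in $\mathcal P(B)\cap\mathcal P(-B)$. The resulting panel is compatible with both $\Delta_1=B$ and $\Delta_1=-B$. At every sample size, any estimator therefore errs by at least $B$ with probability at least $1/2$ under one of the two. Appendix C gives an estimator that attains $B$ asymptotically.

We shall also use
$$M=\frac{\tau}{\sigma\sqrt{\kappa(1-\kappa)}},\qquad B_0=\kappa\sigma M=\tau\sqrt{\frac{\epsilon}{1-2\epsilon}}.$$
The law $(1-\kappa)\delta_0+\kappa\delta_{\sigma M}$ is feasible in Lemma 2.1(i), so $B\ge B_0$. Since convolution contracts total variation, $B$ is nondecreasing in $\sigma$. All biases are homogeneous in $(\tau,\sigma)$, so we take $\sigma=1$ in the proofs unless $\sigma$ is being varied.

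## 3 Exact Bias Properties of the Median-MDPDE

### 3.1 The Maximum Bias

For the median and $\sigma=1$, the function $\lambda_\psi$ is $\lambda(u)=2\Phi(u)-1$. The worst effect distributions live on pairs of points for which the trapezoidal rule integrates $\phi$ exactly:
$$\Phi(b)-\Phi(a)=\frac{b-a}{2}\{\phi(a)+\phi(b)\},\qquad |a|<b. \tag{3.1}$$
The following lemma is proved in Appendix A.

**Lemma 3.1.** *The solutions of (3.1) form a smooth curve $a=a(b)$, $b>1$, along which $a$ decreases strictly from $1$ to $-\infty$. Where $a<0$, we have $-1<a'(b)<0$. For large $b$, we have $\phi(a)\ge1/(3b)$. For every solution there is a strictly concave quadratic $q\le\lambda$ that equals $\lambda$ exactly at $a$ and $b$.*

**Theorem 3.2.** *Let $0\le\epsilon<1/2$. There is a unique pair $b>1$, $p\in(0,1)$ such that, with $a=a(b)$,*
$$(1-p)\lambda(a)+p\lambda(b)=\kappa,\qquad (b-a)\sqrt{p(1-p)}=\tau/\sigma. \tag{3.2}$$
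*This $b$ is continuous and strictly increasing in $\tau/\sigma$, and*
$$B_{\rm med}=\sigma\{(1-p)a+pb\}.$$
*For the median, the supremum in Lemma 2.1(ii) is attained only at $G^\circ=(1-p)\delta_{\sigma a}+p\delta_{\sigma b}$.*

**Proof.** Suppose first that $(b,p)$ solves (3.2). Let $G\in\mathcal G$ satisfy $\int\lambda\,dG\le\kappa$ and $m(G)\ge m(G^\circ)$. Let $G'$ be its translate with mean $m(G^\circ)$. Since $q$ is a concave quadratic and $G^\circ$ has variance $\tau^2$,
$$\kappa\ge\int\lambda\,dG\ge\int\lambda\,dG'\ge\int q\,dG'\ge\int q\,dG^\circ=\kappa.$$
Equality throughout forces $G=G'$ and forces this law onto $\{a,b\}$. Hence $G=G^\circ$. This proves the formula and both uniqueness statements.

For existence, note that the values of $b$ with $\lambda(a(b))<\kappa<\lambda(b)$ form an interval $(b_\kappa,\infty)$. On it, (3.2) defines $p$ and $\tau$ as continuous functions of $b$. As $b\downarrow b_\kappa$, either $b-a\to0$ or $p(1-p)\to0$, so $\tau\to0$. As $b\to\infty$, we have $p\to(1+\kappa)/2$ and $\tau\to\infty$. By uniqueness the map $b\mapsto\tau$ is injective, so it is an increasing homeomorphism onto $(0,\infty)$. $\square$

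At $\epsilon=0$, Theorem 3.2 gives the sharp bound on the distance between the mean and the median of a variable observed with independent normal error. Its limit as $\sigma\to0$ is the classical bound $\tau$ of Hotelling and Solomons [6].

### 3.2 The Region of Exact Optimality

Let $b_0\approx2.281$ be the zero of $a(b)$. For $b>b_0$, put $r=-a(b)$ and
$$p_*(b)=\frac{r\phi(r)}{r\phi(r)+b\phi(b)},\qquad \kappa_*(b)=p_*\lambda(b)-(1-p_*)\lambda(r). \tag{3.3}$$

**Lemma 3.3.** *The function $\kappa_*$ is an increasing bijection from $(b_0,\infty)$ onto $(0,1)$.*

The proof is in Appendix A. Let $b_*$ solve $\kappa_*(b_*)=\kappa$, and define the *critical ratio*
$$R(\epsilon)=\{b_*-a(b_*)\}\sqrt{p_*(b_*)\{1-p_*(b_*)\}}. \tag{3.4}$$

**Theorem 3.4.** *The Median-MDPDE is minimax, that is, $B_{\rm med}=B$, if and only if $\tau/\sigma\le R(\epsilon)$.*

**Proof.** For every $G$,
$$\int\lambda\,dG=\int_0^\infty d_G\le\int_0^\infty|d_G|=V(G).$$
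So a maximizer in Lemma 2.1(i) is feasible in Lemma 2.1(ii). If $B=B_{\rm med}$, it must equal $G^\circ$ by Theorem 3.2. Conversely, $V(G^\circ)\le\kappa$ implies $B\ge B_{\rm med}$. Since $\int\lambda\,dG^\circ=\kappa$, the median is minimax exactly when $d_{G^\circ}\ge0$ on $(0,\infty)$.

Now
$$d_{G^\circ}(x)=2\phi(x)\{(1-p)e^{-a^2/2}\sinh(ax)+pe^{-b^2/2}\sinh(bx)\}.$$
This is positive for $x>0$ if $a\ge0$. If $a<0$, the ratio $\sinh(|a|x)/\sinh(bx)$ decreases from $|a|/b$, because $|a|<b$. In both cases the required sign condition is equivalent to
$$(1-p)\,a\phi(a)+p\,b\phi(b)\ge0. \tag{3.5}$$

Condition (3.5) holds for $b\le b_0$. For $b>b_0$ it reads $p\ge p_*(b)$, which by (3.2) means $\kappa\ge\kappa_*(b)$. By Lemma 3.3, it therefore holds exactly when $b\le b_*$. Finally, $b$ increases strictly with $\tau$, and $b=b_*$ corresponds to $\tau=R(\epsilon)$. $\square$

The median uses none of $\epsilon,\tau,\sigma$. Thus one estimator is minimax at every point of this region, against competitors that know all three.

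**Remark 3.1 (Small contamination).** As $b\downarrow b_0$, we have $\lambda(r)\sim2p_*b_0\phi(b_0)$. Also, (3.1) gives $\lambda(b_0)=b_0\{\phi(0)+\phi(b_0)\}$. Hence $\kappa_*\sim p_*b_0\{\phi(0)-\phi(b_0)\}$, and
$$R(\epsilon)\sim\Big\{\frac{b_0\,\epsilon}{\phi(0)-\phi(b_0)}\Big\}^{1/2}\approx2.485\sqrt\epsilon\qquad\text{as }\epsilon\to0.$$

## 4 Robust Estimation beyond the Critical Ratio

### 4.1 A Nearly Minimax Estimator

Fix $\epsilon$ and $\tau$, and regard the biases as functions of $\sigma$, which measures how well the controls fit. Put
$$\sigma_*=\tau/R(\epsilon),\qquad \rho(\epsilon)=B_{\rm med}(\sigma_*)/B_0.$$
By homogeneity, $\rho$ depends only on $\epsilon$. It is given explicitly by Theorem 3.2 at $b=b_*$.

Define the *Smoothed-MDPDE* as the median of $\widehat P*\mathcal N(0,\widehat s^{\,2})$, where $\widehat s^{\,2}=(\sigma_*^2-\widehat\sigma_\alpha^2)_+$. If $\widehat s=0$, this is the Median-MDPDE. Otherwise it is the root $\theta$ of
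$$\frac1{T_2}\sum_{t>T_1}\Phi\Big(\frac{y_{1t}-\widehat{\boldsymbol\beta}_\alpha'\boldsymbol x_t-\theta}{\widehat s}\Big)=\frac12.$$
Smoothed sign scores are classical, and it is known that added noise can improve an estimator [2]. What is new here is the choice of $\widehat s$ and its guarantee.

**Theorem 4.1.**

*(i) $B_{\rm med}(\sigma)$ is strictly decreasing on $(0,\sigma_*]$ and nondecreasing on $[\sigma_*,\infty)$. It tends to $B_0/\sqrt\epsilon$ as $\sigma\to0$.*

*(ii) The Smoothed-MDPDE is minimax for $\sigma\ge\sigma_*$. For $\sigma<\sigma_*$, its maximum bias is exactly $\rho(\epsilon)B_0$, and $B_0\le B\le\rho(\epsilon)B_0$.*

**Proof.** (i) On $[\sigma_*,\infty)$ we have $B_{\rm med}=B$, which is nondecreasing.

For $\sigma<\sigma_*$, condition (3.5) fails, so $\int u\,\phi(u/\sigma)\,dG^\circ(u)<0$. Hence $\int\lambda(u/\sigma')\,dG^\circ(u)<\kappa$ for all $\sigma'$ slightly below $\sigma$. A small right shift of $G^\circ$ is then feasible at $\sigma'$, so $B_{\rm med}(\sigma')>B_{\rm med}(\sigma)$. Thus, on every compact subinterval of $(0,\sigma_*)$, the continuous function $B_{\rm med}$ attains its maximum only at the left endpoint. It is therefore strictly decreasing.

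As $\sigma\to0$ we have $b\to\infty$ and $p\to(1+\kappa)/2$, while $a/b\to0$ by Lemma 3.1. So
$$B_{\rm med}/\tau\to\sqrt{(1+\kappa)/(1-\kappa)}=(1-2\epsilon)^{-1/2}.$$

(ii) The estimator converges in probability to the median of $P*\mathcal N(0,s^2)$, where $s^2=(\sigma_*^2-\sigma^2)_+$. For $s=0$, apply Theorem 3.4. For $s>0$, the limit is the M-functional with $\psi(x)=\lambda(x/s)$, for which $\lambda_\psi(u)=\lambda(u/\sigma_*)$. By Lemma 2.1(ii), its maximum bias is $B_{\rm med}(\sigma_*)$. $\square$

### 4.2 The Cost of the Regression Error

One might expect the regression error to add a term of order $\sigma\epsilon$ to $B_0$, as it does for constant effects. Its actual contribution is exponentially small, and the exponent can be found exactly. The results of this subsection and the next are proved in Appendix B.

**Theorem 4.2.** *Let $M\to\infty$ with $\tau/\sigma$ bounded away from zero. Then*
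$$B=B_0+\sigma\exp\{-(3-2\sqrt2+o(1))M^2\}.$$

This covers $\sigma\to0$ at fixed $\epsilon$ and $\tau$. It also covers $\epsilon\to0$ at fixed $\tau/\sigma$, where $M^2\sim\tau^2/(\sigma^2\epsilon)$. The constant comes from a very rare negative effect near $-(\sqrt2-1)\sigma M$, whose mirror image is concealed by the normal tail of a rare positive effect at $\sigma M$.

### 4.3 The Minimax Score

Call a bounded Borel function $\psi$, not almost everywhere zero, a *minimax score* if there is a $\delta>0$ such that, for all $\theta$ and all $P\in\mathcal P(\theta)$,
$$\Gamma_P(\theta-s)\ge0\ge\Gamma_P(\theta+s)\qquad\text{for }B<s<B+\delta. \tag{4.1}$$
In words, its estimating function always brackets the ATE at the minimax distance. If an M-functional with a bounded nondecreasing score is minimax, then that score satisfies (4.1).

**Theorem 4.3.** *Let $G^*$ be any maximizer in Lemma 2.1(i), and put $\psi^*=\operatorname{sign}d_{G^*}$.*

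*(i) $G^*$ has finite support and variance $\tau^2$, and $\psi^*$ has finitely many sign changes.*

*(ii) $\psi^*$ satisfies (4.1) with strict inequalities and $\delta=2\tau^2/B$. Every minimax score equals a positive multiple of $\psi^*$ almost everywhere.*

*(iii) If $\tau/\sigma\le R(\epsilon)$, then $\psi^*$ is the sign function almost everywhere. Otherwise it changes sign at least three times, and no M-functional with a bounded nondecreasing score is minimax.*

*(iv) In the limit of Theorem 4.2, the number of sign changes of $\psi^*$ eventually lies between two positive constant multiples of $M$.*

## 5 Numerical Illustrations

Table 1 gives rounded values of the critical ratio $R$ and the factor $\rho$, obtained from (3.1), (3.3) and (3.4). No proof depends on these numerical values.

**Table 1.** The critical ratio and the largest possible loss factor of the Smoothed-MDPDE.

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
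|---|---|---|---|---|---|---|
| $R(\epsilon)$ | 0.25 | 0.56 | 0.79 | 1.10 | 1.29 | 1.29 |
| $\rho(\epsilon)$ | 1.009 | 1.009 | 1.009 | 1.010 | 1.012 | 1.016 |

In the simulations of [13], the effect is a constant plus a logistic function of a normal variable with variance $1/3$. The logistic function is $1/4$-Lipschitz, so one may take $\tau^2=1/48$. Since $\sigma\ge1$ there, we have $\tau/\sigma<0.15$. At both contamination levels used, 5% and 20%, that design lies well inside the region where the Median-MDPDE is minimax.

The picture changes when the controls fit well. Take $\epsilon=0.05$ and $\tau=1$, so that $\sigma_*\approx1.79$ and $B_0\approx0.236$. The maximum bias of the Median-MDPDE is about $0.238$ at $\sigma=\sigma_*$. It is about $0.28$ at $\sigma=1$, and tends to $1.05$ as $\sigma\to0$. The Smoothed-MDPDE stays at $0.238$ over this whole range.

## 6 Concluding Remarks

Under a variance bound on the treatment effects, the Median-MDPDE has the smallest possible maximum bias precisely when $\sigma\ge\tau/R(\epsilon)$. Once the regression error falls below this level, further improvement of the controls reduces the minimax bias by at most the factor $\rho(\epsilon)$, while it increases the maximum bias of the median. Smoothing the residuals back up to the critical level removes this increase.

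The Smoothed-MDPDE needs $\epsilon$ and $\tau$ as inputs, and these are best treated as sensitivity parameters. Our results concern asymptotic bias with normal errors and a consistent first stage. We have not treated other error laws, or contamination in both periods at once.

## Appendix A: Proofs of the Lemmas from Section 3

### A.1 Proof of Lemma 3.1

Write $a=c-h$ and $b=c+h$ with $c,h>0$. Equation (3.1) becomes
$$\frac1h\int_0^h e^{(h^2-s^2)/2}\,\frac{\cosh(cs)}{\cosh(ch)}\,ds=1.$$
The left side decreases strictly in $c$, from a value above $1$ to $0$. So there is exactly one solution for each $h>0$. Since $\phi$ is strictly concave on $[-1,1]$ and strictly convex on $[1,\infty)$, every solution has $a<1<b$.

Let $q$ be the quadratic with $q(a)=\lambda(a)$, $q'(a)=\lambda'(a)$ and $q'(b)=\lambda'(b)$. By (3.1), also $q(b)=\lambda(b)$. Moreover, $q''=\{\phi(b)-\phi(a)\}/h<0$.

The third derivative of $\lambda-q$ is $2(u^2-1)\phi(u)$. By Rolle's theorem, $\lambda-q$ has at most five real zeros, counted with multiplicity. Their number is even, because $\lambda-q\to+\infty$ at both ends. Hence $a$ and $b$ are the only zeros, both are exactly double, and $\lambda\ge q$.

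Let $J(a,b)$ be the left side of (3.1) minus the right side. Direct differentiation gives, for $u\in\{a,b\}$,
$$J_u=\tfrac12\{\phi(b)-\phi(a)\}+hu\phi(u)=-\tfrac h2(\lambda-q)''(u)<0.$$
By the implicit function theorem the solution is smooth in $h$, with
$$\frac{db}{dh}=\frac{2J_a}{J_a+J_b}>0,\qquad \frac{da}{db}=-\frac{J_b}{J_a}<0.$$
If $a<0$, then $J_a<J_b<0$, so $da/db>-1$.

As $h\to0$, both points tend to $1$. As $h\to\infty$, (3.1) gives $\phi(a)\le1/h$, and therefore $a\to-\infty$. The left side of (3.1) then tends to $1$, while the right side is at most $2b\phi(a)$. This gives $\phi(a)\ge1/(3b)$ for large $b$. $\square$

### A.2 Proof of Lemma 3.3

Put $S=r\phi(r)+b\phi(b)$ and $\Lambda=\lambda(r)+\lambda(b)$. By (3.1), $\Lambda=(b+r)\{\phi(r)+\phi(b)\}$. Hence
$$\Lambda-2S=(b-r)\{\phi(r)-\phi(b)\}>0,$$
so that $\omega=1-2S/\Lambda$ lies in $(0,1)$.

With primes denoting derivatives in $b$, (3.3) gives
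$$p_*'=p_*(1-p_*)\{(b-1/b)-(r-1/r)r'\},$$
$$\kappa_*'=\Lambda p_*'+2Sp_*(1-p_*)(1/b-r'/r).$$
Therefore
$$\kappa_*'=\Lambda p_*(1-p_*)\{k(b)-k(r)r'\},\qquad k(x)=x-\omega/x.$$
The function $k$ is increasing and $b>\max(r,1)$, so $k(b)>\max\{k(r),0\}$. Since $0<r'<1$, we get $\kappa_*'>0$.

As $b\downarrow b_0$, both $r$ and $p_*$ tend to zero, so $\kappa_*\to0$. As $b\to\infty$, the bound $\phi(r)\ge1/(3b)$ gives $p_*\to1$, so $\kappa_*\to1$. $\square$

## Appendix B: Proofs of the Theorems from Section 4

### B.1 Proof of Theorem 4.2

For $\kappa\le p<1$, put $K_p=\tau/\sqrt{p(1-p)}$ and $\theta_p=pK_p$. Then $\theta_p$ increases with $p$, and
$$\theta_p^2+\tau^2=pK_p^2,\qquad K_\kappa=M,\qquad\theta_\kappa=B_0.$$
In the stated limit, $\kappa(1-\kappa)$ is at least a constant multiple of $M^{-2}$. Also, $d\theta_p/dp=K_p/\{2(1-p)\}$. So if $p-\kappa=e^{-(\gamma+o(1))M^2}$ with $\gamma>0$, then
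$$|K_p/M-1|\le e^{-(\gamma+o(1))M^2},\qquad \theta_p-B_0=e^{-(\gamma+o(1))M^2}. \tag{B.1}$$

**Upper bound.** Fix $c\in(\sqrt2-1,1/2]$ and $0<\gamma<(1-c)^2/2$. Note that $(1-c)^2/2<c^2$. Define
$$\Psi(y)=\begin{cases}2y,&|y|\le c,\\ \operatorname{sign}y,&|y|>c,\end{cases}\qquad \bar q(y)=2y-y^2,$$
and use the odd nondecreasing score $\psi(x)=\Psi(x/M)$. We claim that
$$\lambda_\psi(My)\ge\bar q(y)-o(e^{-\gamma M^2})\qquad\text{uniformly in }y. \tag{B.2}$$
Choose $h\in(0,c)$ with $(c-h)^2>\gamma$ and $(1-c-h)^2/2>\gamma$. There are three cases.

*Case $|y|\le h$.* We have
$$\lambda_\psi'(u)=\frac2M\Pr(|u+Z|\le cM)+(1-2c)\{\phi(cM-u)+\phi(cM+u)\}.$$
For $|u|\le hM$ and large $M$, this differs from $2/M$ by at most $\zeta=2e^{-(c-h)^2M^2/2}$. Since $\lambda_\psi(0)=0$,
$$\lambda_\psi(My)-\bar q(y)\ge y^2-\zeta M|y|\ge-\zeta^2M^2/4.$$

*Case $y\ge1-h$.* Here $\lambda_\psi(My)\ge1-2\Phi(-(1-c-h)M)$, while $\bar q\le1$.

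*Remaining $y$.* Since $\bar q(-c)<-1$, we can choose $h'\in(0,h^2/2)$ with $\bar q(-c+h')<-1$. By monotonicity,
$$\lambda_\psi(My)\ge\Psi(y-h')-2\Phi(-h'M).$$
If $y\le-c+h'$, then $\Psi(y-h')-\bar q(y)\ge-1-\bar q(-c+h')>0$. Otherwise,
$$\Psi(y-h')-\bar q(y)\ge\min\{y^2-2h',(1-y)^2\}\ge h^2-2h'>0.$$
This proves (B.2).

Now take $p=\kappa+e^{-\gamma M^2}$. For $G\in\mathcal G$ with mean $\theta_p$, (B.1) and (B.2) give
$$\int\lambda_\psi\,dG\ge p-p(1-K_p/M)^2-o(e^{-\gamma M^2})>\kappa$$
for large $M$. The same holds for larger means, by translation. Lemma 2.1(ii) gives $B\le\theta_p$. As $c\downarrow\sqrt2-1$, we may take $\gamma$ arbitrarily close to $(2-\sqrt2)^2/2=3-2\sqrt2$.

**Lower bound.** Fix $c\in(0,\sqrt2-1)$, so that $\xi=1-2c-c^2>0$, and fix $\gamma>(1-c)^2/2$. Put
$$w=e^{-\gamma M^2},\qquad p=\kappa(1+\xi w/2),\qquad K=K_p,$$
$$\tilde p=p\,\frac{(1+cw)^2}{1-c^2w},\qquad \tilde K=K\,\frac{1-c^2w}{1+cw}.$$
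Let $G$ have mass $\tilde p$ at $\tilde K$, mass $pw$ at $-cK$, and the rest at zero. For large $M$ this is a probability law. Its mean is $pK$ and its second moment is $pK^2$, so $G\in\mathcal G$ and $m(G)=\theta_p$.

We have $d_G(x)=g(x)-g(-x)$, where
$$g(x)=\tilde p\,\phi(x-\tilde K)-pw\,\phi(x-cK).$$
For $x\ge cK-\sqrt M$ and large $M$,
$$\log\frac{\phi(x-\tilde K)}{\phi(x-cK)}\ge-\Big\{\frac{(1-c)^2}{2}+o(1)\Big\}M^2>\log w.$$
So $g\ge0$ there, and the negative part of $g$ has integral at most $pw\,\Phi(-\sqrt M)$. Hence, for large $M$,
$$V(G)\le\int|g|\le\tilde p-pw+2pw\,\Phi(-\sqrt M)=p\{1-\xi w+o(w)\}\le\kappa.$$
Lemma 2.1(i) gives $B\ge\theta_p$. Apply (B.1), and let $c\uparrow\sqrt2-1$ and $\gamma\downarrow3-2\sqrt2$. $\square$

### B.2 Proof of Theorem 4.3

Write $d^*=d_{G^*}$ and $\lambda^*=\lambda_{\psi^*}$. The function $\lambda^*$ is odd and entire, with $|\lambda^*(u+iv)|\le e^{v^2/2}$ for real $u,v$.

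**(i)** Every $G\in\mathcal G$ with mean $B$ has $V(G)\ge\kappa$, since otherwise a small right shift would contradict Lemma 2.1(i). So $V(G^*)=\kappa$, and $G^*$ minimizes $V$ over the convex set of such laws.

The analytic function $d^*$ is not identically zero, so it is nonzero almost everywhere. Differentiating $V((1-s)G^*+sG)$ at $s=0+$, by dominated convergence, gives
$$\int\lambda^*\,dG\ge\int\lambda^*\,dG^*=\kappa\qquad(G\in\mathcal G,\ m(G)=B).$$

Consider
$$W(\theta,z)=\inf\Big\{\int\lambda^*\,dG:\ m(G)=\theta,\ \int u^2\,dG\le z\Big\}.$$
This function is finite and convex on $\{z\ge\theta^2\}$, and nonincreasing in $z$. Take a supporting plane at the interior point $(B,B^2+\tau^2)$, and use $\lambda^*(u)\ge W(u,u^2)$. We obtain $q(u)=q_0+q_1u-q_2u^2$, with $q_2\ge0$, such that
$$q\le\lambda^*,\qquad q(B)-q_2\tau^2=\kappa. \tag{B.3}$$
If $q_2=0$, boundedness of $\lambda^*$ on the real line would force $q\equiv\kappa$, contradicting $\lambda^*(0)=0$. So $q_2>0$.

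Now $\kappa=\int\lambda^*\,dG^*\ge\int q\,dG^*\ge\kappa$. Hence $G^*$ has variance $\tau^2$ and is carried by $\{\lambda^*=q\}$. This set is bounded and is the zero set of a nonzero analytic function, so it is finite.

With $\nu=G^*-(G^*)^-$, we have
$$d^*(x)=\phi(x)\sum_u\nu(\{u\})\,e^{-u^2/2}e^{ux}. \tag{B.4}$$
Descartes' rule for exponential sums states that the number of real zeros is at most the number of sign changes of the coefficients, ordered by $u$. In particular, it is finite.

**(ii)** Let $U\sim G^*$ and $0<s<1$. The Markov kernel $x\mapsto\mathcal N(sx,1-s^2)$ sends the laws of $\pm U+Z$ to those of $\pm sU+Z$, and it contracts total variation. Thus
$$E\lambda^*(sU)\le V(\text{law of }sU)\le V(G^*)=E\lambda^*(U).$$
Differentiate at $s=1$, and use $(\lambda^*)'=q'$ on the support of $G^*$. This gives
$$0\le E\{Uq'(U)\}=Bq'(B)-2q_2\tau^2.$$
Consequently $q(s)>q(B)$ for $B<s<B+2\tau^2/B$. For such $s$ and any $P\in\mathcal P(\theta)$, (B.3) gives
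$$\Gamma_P(\theta-s)\ge(1-\epsilon)\{q(s)-q_2\tau^2\}-\epsilon=(1-\epsilon)\{q(s)-q(B)\}>0.$$
The other inequality in (4.1) follows by reflection.

Now let $\psi$ be any minimax score, with $\inf\psi=-A_1$ and $\sup\psi=A_2$. Apply (4.1) to $G^*$ and to its reflection, with point masses as contamination, and let $s\downarrow B$. We get
$$\int\psi(x)f_{G^*}(x)\,dx\ge\kappa A_1,\qquad \int\psi(x)f_{G^*}(-x)\,dx\le-\kappa A_2. \tag{B.5}$$
So $\int\psi\,d^*\ge\kappa(A_1+A_2)$. The positive and negative parts of $d^*$ each have integral $\kappa$, so the reverse inequality also holds. Equality forces
$$2\psi=(A_2-A_1)+(A_1+A_2)\psi^*\quad\text{almost everywhere},$$
and forces equality in (B.5). The first of those equalities now reads $(1+\kappa)(A_2-A_1)=0$. Thus $\psi=A_1\psi^*$ almost everywhere.

**(iii)** If $\tau\le R(\epsilon)$, the sign function is a minimax score by Theorem 3.4, so it equals $\psi^*$ almost everywhere.

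Let $\tau>R(\epsilon)$. If $\psi^*$ were the sign function, (B.3) and Lemma 2.1(ii) would give $B_{\rm med}\le B$, contrary to Theorem 3.4. It is not the negative of the sign function either, because $\lambda^*(B)\ge q(B)>0$. Being odd, it therefore has at least three sign changes. The last assertion follows from (ii).

**(iv)** Write $B=\theta_p$ and $K=K_p$. By Section B.1, $K\sim M$ and $0\le p-\kappa=o(p(1-p))$. The law $(1-p)\delta_0+p\delta_K$ has mean $B$ and variance $\tau^2$, so (B.3) yields
$$(1-p)\{-q(0)\}+p\{1-q(K)\}=p-\kappa.$$
Both terms are nonnegative. Hence $q(0)\to0$ and $q(K)\to1$.

Write $q(Ky)=A-(vy-z)^2$ with $v>0$. Since $q(K)\le A\le1$, we get $A\to1$, $v-z\to0$ and $z^2\to1$. Therefore $q(My)\to2y-y^2$ coefficientwise. In particular, $q_1\sim2/M$ and $q_2\sim M^{-2}$. The support of $G^*$ lies in $\{q\ge-1\}$, and so eventually in $[-3M,3M]$.

*Lower count.* By oddness, $q(u)\le\lambda^*(u)\le-q(-u)$. Thus $|\lambda^*(u)|\le0.6$ for $|u|\le M/4$ and large $M$. If $\psi^*$ had no sign change in $(u-2,u+2)$, then $|\lambda^*(u)|\ge2\Pr(|Z|<2)-1>0.9$. So every such interval contains a sign change, and there are at least $M/8$ in all.

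*Upper count.* By (B.4), it suffices to bound the number of sign changes of $\nu$. Put $g(u)=\lambda^*(u)-q_1u$, an odd entire function. At a nonzero atom $u$ of $G^*$,
$$g(u)=q_0-q_2u^2\le-q_2u^2.$$
So at each atom $u$ of $\nu$, the sign of $g(u)$ is opposite to that of $\nu(\{u\})$, and $|g(u)|\ge q_2u^2$. A zero of $g$ therefore lies between any two consecutive atoms of opposite sign.

Within complex distance $4$ of $[-3M,3M]$, we have $|g|\le L$ for a constant $L$. Cover this interval by the blocks $[-1,1]$ and $\pm(j,j+1]$, $1\le j<3M$.

If the block $\pm(j,j+1]$ contains an atom, apply Jensen's formula on the disc of radius $2$ about that atom. It shows that the block holds at most $\log_2\{L/(q_2j^2)\}$ zeros of $g$.

If the central block contains atoms, let $u_0>0$ be the largest. Jensen's formula on the disc of radius $4$ about $u_0$ bounds the number of zeros in $[-u_0,u_0]$ by
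$$\frac{\log\{L/(q_2u_0^2)\}}{\log(2/u_0)}=O(\log M).$$

Allowing one more sign change between successive occupied blocks, the total is
$$O(M)+O\Big(\sum_{1\le j<3M}\{1+\log(3M/j)\}\Big)=O(M).\qquad\square$$

## Appendix C: An Estimator Attaining the Minimax Bias

Put $\gamma_T=\min(T_1,T_2)^{-1/5}$. Let $\widehat I$ be the set of means of those $G\in\mathcal G$ for which
$$(1-\epsilon)\{G*\mathcal N(0,\widehat\sigma_\alpha^2)\}(I)\le\widehat P(I)+\gamma_T\qquad\text{for all intervals }I. \tag{C.1}$$
Let $\widehat\Delta$ be the midpoint of the convex hull of $\widehat I$, or zero if $\widehat I$ is empty.

**Proposition C.1.** *Assume (B1)–(B3). Suppose also that the post-treatment periods are independent, and that the uncontaminated $\boldsymbol x_t$ have a finite first moment. Then $|\widehat\Delta-\Delta_1|\le B+o_p(1)$ as $T_1,T_2\to\infty$.*

**Proof.** We first show that $\Delta_1\in\widehat I$ with probability tending to one. The true residuals of the uncontaminated periods, each with weight $1/T_2$, approximate $(1-\epsilon)F_G$ within $O_p(T_2^{-1/2})$, uniformly over intervals. By (B1) and Markov's inequality, estimating $\boldsymbol\beta$ moves all but a fraction $O_p(T_1^{-1/4})$ of them by at most $T_1^{-1/4}$. The density $f_G$ is bounded, and estimating $\sigma$ changes $F_G$ by $O_p(T_1^{-1/2})$ in total variation. All these errors are $o_p(\gamma_T)$, so the true $G$ satisfies (C.1) with probability tending to one.

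It remains to bound the diameter of $\widehat I$. Take any sequences $G_n,G_n'\in\mathcal G$ that satisfy (C.1) for a common law $P_n$, with tolerances tending to zero and scales tending to $\sigma$. Translate so that $m(G_n)=0$. Then $m(G_n')$ is bounded, since otherwise two disjoint intervals would each have $P_n$-mass above $1/2$ along a subsequence.

Pass to weak limits $G,G'\in\mathcal G$ along a subsequence; the means converge as well. For every finite partition of the line into intervals,
$$(1-\epsilon)\sum_I\max\{F_G(I),F_{G'}(I)\}\le1.$$
So $F_G$ and $F_{G'}$ are within total variation distance $\kappa$. The proof of Lemma 2.1(i) gives $|m(G)-m(G')|\le2B$. Hence $\widehat I$ has diameter at most $2B+o_p(1)$, and the claim follows. $\square$
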